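# Sharp Conditions for the Uniform Convergence of a Proximal Method for Metrically Regular Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the iteration $y\in g_n(x_{n+1}-x_n)+T(x_{n+1})$, where $T$ has locally closed graph and is metrically regular at $\bar x$ for $0$ with constant $\kappa$. Known convergence theorems for this iteration keep the Lipschitz constant $\lambda$ of the functions $g_n$ below $1/(2\kappa)$. We show that $\lambda$ may be arbitrarily close to $1/\kappa$ if $\|g_n(u)\|\le\mu\|u\|$ for a suitable $\mu\le\lambda$. Between Hilbert spaces, the conditions $\kappa\lambda<1$ and $\kappa\mu<1/2$ yield a Q-linearly convergent sequence for every $(x_0,y)$ near $(\bar x,0)$, and neither constant can be increased in general. Between Banach spaces, the condition $\kappa\lambda+(\kappa\mu)^{\lambda/\mu}<1$ yields an R-linearly convergent sequence for every such $(x_0,y)$. This condition is exact: whenever it fails, there is a counterexample in which $T$ is a linear operator on $\ell_1$.

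**Key words:** proximal point algorithm, metric regularity, uniform convergence, calmness, continuation, Lipschitz extension.

**AMS 2020 Subject Classification:** 49J53, 47J25, 90C48.

## 1 Introduction

Let $T$ be a set-valued mapping between Banach spaces $X$ and $Y$, and let $0\in T(\bar x)$. We are interested in solving

$$y\in T(x) \tag{1.1}$$

for $y$ near $0$ by the generalized proximal point method

$$y\in g_n(x_{n+1}-x_n)+T(x_{n+1})\quad\text{for } n=0,1,2,\ldots \tag{1.2}$$

Here the functions $g_n:X\to Y$ vanish at the origin and are Lipschitz continuous, with constants $\lambda_n$, on a common neighborhood of it. The choice $g_n(u)=\lambda_nu$ in a Hilbert space gives the method of Martinet [13] and Rockafellar [16]. Extensions of that method under weakened forms of monotonicity can be found in [10, 11, 14]. We assume no monotonicity, only that $T$ has locally closed graph and is metrically regular at $\bar x$ for $0$ with constant $\kappa$.

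In this setting Aragón Artacho, Dontchev and Geoffroy [1] proved, for $y=0$, that every $x_0$ near $\bar x$ starts a linearly convergent sequence if $\sup_n\kappa\lambda_n<1/2$. The main theorem of Aragón Artacho and Geoffroy [3, Theorem 3.2] states that the convergence is *uniform* if $\sup_n\kappa\lambda_n<1/4$: one ball of starting points serves for all small $y$. It also gives superlinear convergence when $\lambda_n\to0$. Aragón Artacho and Gaydu [2] later showed that the set of convergent sequences inherits the regularity of $T$, and Rashid, Wang and Li [15] studied a variant that selects shortest steps. To our knowledge, $1/2$ is the best bound on $\sup_n\kappa\lambda_n$ available for (1.2), and a linear example on the real line shows that it cannot be raised unless more is known about $g_n$.

In these results the Lipschitz constant does two jobs. It makes each subproblem solvable, and it bounds the residual $g_n(x_{n+1}-x_n)$. The second job only needs a growth bound $\|g_n(u)\|\le\mu_n\|u\|$, and for nonlinear $g_n$ the constant $\mu_n$ can be much smaller than $\lambda_n$. In this paper we determine what this distinction gives. Let $0<\mu\le\lambda$ be upper bounds for $\mu_n$ and $\lambda_n$.

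When $X$ and $Y$ are Hilbert spaces, we obtain the full conclusion of [3, Theorem 3.2] under the conditions

$$\kappa\lambda_n<1\ \text{ for every } n,\qquad \kappa\mu<1/2. \tag{1.3}$$

The constant $1/2$ is best possible on the real line, and the constant $1$ is best possible in $\ell_2$.

In arbitrary Banach spaces (1.3) is not sufficient. We prove uniform convergence, with an R-linear rate, under the condition

$$\kappa\lambda+(\kappa\mu)^{\lambda/\mu}<1, \tag{1.4}$$

and we construct a counterexample for every pair $(\lambda,\mu)$ violating (1.4). A Q-linear rate is obtained under the stronger condition $\kappa\lambda+2^{-\lambda/\mu}<1$, which still covers all $\kappa\lambda<1/2$. For instance, if the bound $1/(4\kappa)$ of [3] is imposed on $\mu$ alone, then (1.4) allows $\kappa\lambda=0.995$, and the stronger condition allows $\kappa\lambda=0.92$. In both settings, superlinear convergence needs only $\mu_n\to0$. For $\mu=\lambda$ all these conditions reduce, as they must, to the known bound $1/2$. As in [1, 3], the theorems assert the existence of a convergent sequence, not the convergence of every sequence satisfying (1.2).

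Growth bounds, usually called calmness, are a standard tool for *strongly subregular* mappings; see Cibulka, Dontchev and Kruger [5, Theorem 2.1]. There the solution is isolated, and every nearby solution of a subproblem automatically obeys an estimate involving only $\mu$. Metric regularity gives no such estimate, since the iterates may move along the solution set. The usual Lyusternik–Graves argument produces the factor $\kappa\mu/(1-\kappa\lambda)$, hence only the condition $\kappa\lambda+\kappa\mu<1$. We find better solutions of the subproblems by continuation, a technique developed for set-valued contractions by Frigon and Granas [7]. In Hilbert spaces we combine it with Kirszbraun's extension theorem.

Section 2 collects the definitions and one standard lemma. The convergence theorems are proved in Section 3, and their sharpness in Section 4.

## 2 Background material

All Banach spaces are real. We write $\mathbb B_r(x)$ for the closed ball with center $x$ and radius $r$, and $d(x,C)$ for the distance from $x$ to a set $C$. For $T:X\rightrightarrows Y$ we put $\operatorname{gph}T=\{(x,y)\mid y\in T(x)\}$ and $T^{-1}(y)=\{x\mid y\in T(x)\}$. A set is *locally closed* at one of its points if its intersection with some closed ball around that point is closed.

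**Definition 2.1.** *The mapping $T$ is metrically regular at $\bar x$ for $0$ with constant $\kappa>0$ if $0\in T(\bar x)$ and, for all $(x,v)$ in a neighborhood of $(\bar x,0)$,*

$$d(x,T^{-1}(v))\le\kappa\, d(v,T(x)). \tag{2.1}$$

**Definition 2.2.** *Let $0<\mu\le\lambda$ and let $O$ be a neighborhood of $0$ in $X$. A function $g:X\to Y$ is of type $(\lambda,\mu)$ on $O$ if*

$$\|g(u)-g(u')\|\le\lambda\|u-u'\|\quad\text{and}\quad\|g(u)\|\le\mu\|u\|\qquad\text{for all } u,u'\in O.$$

Every $\lambda$-Lipschitz function vanishing at $0$ is of type $(\lambda,\lambda)$.

We say that the pair $(X,Y)$ has the *extension property* if every Lipschitz function from a subset of $X$ into $Y$ extends to $X$ with the same Lipschitz constant. By the Kirszbraun–Valentine theorem [17], every pair of Hilbert spaces has this property. So does $(X,\ell_\infty(\Gamma))$ for every $X$ and every set $\Gamma$, which includes $Y=\mathbb R^m$ with the maximum norm; see [4, Chapter 1].

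A sequence converges to $x$ *Q-linearly* with factor $\theta<1$ if $\|x_{n+1}-x\|\le\theta\|x_n-x\|$ for all $n$. It converges *superlinearly* if this inequality holds with factors $\theta_n\to0$, and *R-linearly* if $\|x_n-x\|\le C\theta^n$ for some $C$ and some $\theta<1$.

In the rest of this section and in Section 3 we make the following assumption.

**(A)** *The mapping $T:X\rightrightarrows Y$ is metrically regular at $\bar x$ for $0$ with constant $\kappa$, its graph is locally closed at $(\bar x,0)$, and $O$ is a neighborhood of $0$ in $X$.*

We fix $\rho>0$ such that $\mathbb B_\rho(0)\subset O$, inequality (2.1) holds on $W:=\mathbb B_\rho(\bar x)\times\mathbb B_{\rho/\kappa}(0)$, and $W\cap\operatorname{gph}T$ is closed.

The next lemma is the classical Lyusternik–Graves iteration; compare Dontchev and Hager [6]. We include the proof to keep track of the neighborhoods.

**Lemma 2.3.** *Let $v_0\in T(z_0)$, let $\delta>0$ satisfy $\mathbb B_\delta(z_0)\subset\mathbb B_\rho(\bar x)$, and let $G:\mathbb B_\delta(z_0)\to\mathbb B_{\rho/\kappa}(0)$ be Lipschitz continuous with constant $L$. If*

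$$\kappa\|G(z_0)-v_0\|<(1-\kappa L)\delta,$$

*then $G(z)\in T(z)$ for some $z\in\mathbb B_\delta(z_0)$.*

*Proof.* Choose $\theta\in(\kappa L,1)$ with $\kappa\|G(z_0)-v_0\|<(1-\theta)\delta$. We construct $z_{k+1}\in T^{-1}(G(z_k))$ with $\|z_{k+1}-z_k\|<\theta^k(1-\theta)\delta$. The point $z_1$ exists by (2.1). If $z_1,\ldots,z_k$ have been found, they lie in $\mathbb B_\delta(z_0)$, and

$$d(z_k,T^{-1}(G(z_k)))\le\kappa\|G(z_k)-G(z_{k-1})\|<\theta^k(1-\theta)\delta,$$

which gives $z_{k+1}$. The sequence is Cauchy, with limit $z\in\mathbb B_\delta(z_0)$. The pairs $(z_{k+1},G(z_k))$ lie in the closed set $W\cap\operatorname{gph}T$, so $G(z)\in T(z)$. $\square$

## 3 Uniform convergence of the proximal point method

For $0<\mu\le\lambda<1/\kappa$ we set

$$E(\lambda,\mu)=(1-\kappa\lambda)^{-\mu/\lambda}. \tag{3.1}$$

When $(X,Y)$ has the extension property, we may use instead the value

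$$E(\lambda,\mu)=(1-\kappa\mu)^{-1}, \tag{3.2}$$

which does not exceed (3.1), by Bernoulli's inequality. Both values are greater than $1$. Lemma 3.1 and Proposition 3.2 hold for either choice.

The convergence theorems rest on the following estimate for one step of (1.2).

**Lemma 3.1.** *Assume (A), and let $g$ be of type $(\lambda,\mu)$ on $O$ with $\kappa\lambda<1$. Let $y\in\mathbb B_{\rho/(2\kappa)}(0)$, $x^*\in T^{-1}(y)\cap\mathbb B_{\rho/2}(\bar x)$, $x\in X$ and $r=\|x-x^*\|$. If*

$$E(\lambda,\mu)\,r<R\le\rho/2,$$

*then there exists $z$ with $y\in g(z-x)+T(z)$ and*

$$\|z-x^*\|\le R-r,\qquad\|z-x\|\le R,\qquad d(z,T^{-1}(y))\le\kappa\mu R. \tag{3.3}$$

*Proof.* If $r=0$, take $z=x$. Suppose that $r>0$, and put $D=\mathbb B_{R-r}(x^*)$ and $\varphi(z)=g(z-x)$. Then $D\subset\mathbb B_\rho(\bar x)\cap\mathbb B_R(x)$, the function $\varphi$ is $\lambda$-Lipschitz on $D$, and

$$\|\varphi(z)\|\le\mu(r+\|z-x^*\|)\le\mu R<R/\kappa\le\rho/(2\kappa)\quad\text{for } z\in D. \tag{3.4}$$

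It suffices to find $z\in D$ with $y-\varphi(z)\in T(z)$. The first two inequalities in (3.3) are then clear, and the third follows from (2.1) and (3.4).

*Case 1: $E=E(\lambda,\mu)$ is given by (3.1).* Choose $c>1$ with $E^cr<R$. For a positive integer $N$ define $t_k=k/N$, $R_0=r$ and

$$R_k=R_{k-1}\Big(1+\frac{c\kappa\mu}{N(1-\kappa\lambda t_k)}\Big),\qquad k=1,\ldots,N.$$

Then

$$\log\frac{R_N}{r}\le\frac cN\sum_{k=1}^N\frac{\kappa\mu}{1-\kappa\lambda t_k},$$

and as $N\to\infty$ the right-hand side tends to

$$c\int_0^1\frac{\kappa\mu\,dt}{1-\kappa\lambda t}=c\log E.$$

We can therefore fix $N$ so that $R_N\le R$. We construct $z_0,\ldots,z_N$ with

$$y-t_k\varphi(z_k)\in T(z_k),\qquad\|z_k-x^*\|\le R_k-r,$$

starting from $z_0=x^*$. Given $z_{k-1}$, put $\delta=R_k-R_{k-1}$, $G=y-t_k\varphi$ and $v=y-t_{k-1}\varphi(z_{k-1})\in T(z_{k-1})$. The ball $\mathbb B_\delta(z_{k-1})$ lies in $D$. On it, $G$ is $t_k\lambda$-Lipschitz and takes values in $\mathbb B_{\rho/\kappa}(0)$. By (3.4),

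$$\kappa\|G(z_{k-1})-v\|\le\frac{\kappa\mu R_{k-1}}N<\frac{c\kappa\mu R_{k-1}}N=(1-\kappa\lambda t_k)\delta .$$

Lemma 2.3 provides $z_k\in\mathbb B_\delta(z_{k-1})$, which completes the induction. We take $z=z_N$.

*Case 2: $(X,Y)$ has the extension property and $E$ is given by (3.2).* Choose $\sigma$ with

$$\frac{\kappa\mu r}{1-\kappa\mu}=(E-1)r<\sigma<R-r.$$

Then $L:=\max\{\lambda,\ \mu(r+\sigma)/\sigma\}$ satisfies $\kappa L<1$. Consider the shell

$$S=\{z\in D\mid\|z-x^*\|\ge\sigma\}.$$

By (3.4), $\|\varphi(z)\|\le L\|z-x^*\|$ for $z\in S$. Hence the function equal to $\varphi$ on $S$ and to $0$ at $x^*$ is $L$-Lipschitz on $S\cup\{x^*\}$. Let $h$ be an $L$-Lipschitz extension of it to $X$. Since $h(x^*)=0$, we have $\|h\|\le R/\kappa$ on $D$. The functions

$$h_t=(1-t)h+t\varphi,\qquad 0\le t\le1,$$

are thus $L$-Lipschitz and bounded in norm by $R/\kappa$ on $D$, and *all of them coincide with $\varphi$ on $S$*.

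Put $\delta=R-r-\sigma$ and fix $N$ with $2R/N<(1-\kappa L)\delta$. Starting from $z_0=x^*$, we construct points $z_k\in D$ with

$$y-h_{k/N}(z_k)\in T(z_k),$$

and we stop as soon as $z_k\in S$ or $k=N$. Suppose that we have not stopped at $z_{k-1}$. Then $\|z_{k-1}-x^*\|<\sigma$, so $\mathbb B_\delta(z_{k-1})\subset D$. Moreover,

$$\kappa\|h_{k/N}(z_{k-1})-h_{(k-1)/N}(z_{k-1})\|\le 2R/N<(1-\kappa L)\delta .$$

Lemma 2.3, applied to $G=y-h_{k/N}$, gives $z_k\in D$. At the final index we have $h_{k/N}(z_k)=\varphi(z_k)$, whichever stopping condition is met. We take $z=z_k$. $\square$

We first apply the lemma to parameters that vary freely with $n$. Given $0<\mu_n\le\lambda_n<1/\kappa$, write

$$E_n=E(\lambda_n,\mu_n),\qquad q_n=\kappa\mu_nE_n,\qquad s_n=E_n\prod_{k<n}q_k. \tag{3.5}$$

**Proposition 3.2.** *Assume (A), and let $g_n$ be of type $(\lambda_n,\mu_n)$ on $O$ with $\kappa\lambda_n<1$ for every $n$. Let $0<\alpha\le\rho/4$, and let $\varepsilon_n>0$ satisfy $\prod_n(1+\varepsilon_n)\le2$.*

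*(i) Suppose that $\prod_{k<n}(E_k-1)\to0$. Then there exist $a,b>0$ such that $T^{-1}(y)\cap\mathbb B_a(\bar x)\ne\emptyset$ for all $y\in\mathbb B_b(0)$, and the following holds. For every such $y$, every $x\in T^{-1}(y)\cap\mathbb B_a(\bar x)$ and every $x_0\in\mathbb B_a(\bar x)$, some sequence in $\mathbb B_\alpha(\bar x)$ starting from $x_0$ satisfies (1.2), converges to $x$, and obeys*

$$\|x_{n+1}-x\|\le(1+\varepsilon_n)(E_n-1)\|x_n-x\|. \tag{3.6}$$

*(ii) Suppose that $s:=\sum_ns_n<\infty$. Then there exist $a,b>0$ such that, for every $x_0\in\mathbb B_a(\bar x)$ and $y\in\mathbb B_b(0)$, some sequence in $\mathbb B_\alpha(\bar x)$ starting from $x_0$ satisfies (1.2), converges to a point of $T^{-1}(y)$, and obeys*

$$\|x_{n+1}-x_n\|\le(1+\varepsilon_n)E_nd_n,\qquad d_{n+1}\le(1+\varepsilon_n)q_nd_n, \tag{3.7}$$

*where $d_n=d(x_n,T^{-1}(y))$. In particular, $\sum_n\|x_{n+1}-x_n\|\le2sd_0$.*

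*Proof.* (i) Let $M=\sup_{n\ge0}\prod_{k<n}(E_k-1)\ge1$, $a=\alpha/(5M)$ and $b=a/(2\kappa)$. For $y\in\mathbb B_b(0)$, inequality (2.1) gives $d(\bar x,T^{-1}(y))\le a/2$, which proves the first assertion.

Suppose that $x_0,\ldots,x_n$ have been constructed in accordance with (3.6). Put $r=\|x_n-x\|$ and $r'=(1+\varepsilon_n)(E_n-1)r$. Since $\|x_0-x\|\le2a$, both $r$ and $r'$ are at most $4Ma$. In particular, $\|x_n-\bar x\|\le5Ma=\alpha$. If $r=0$, take $x_{n+1}=x$. Otherwise $R=r+r'$ satisfies $E_nr<R\le 8Ma\le\rho/2$, and Lemma 3.1, applied at the point $x_n$ with the solution $x$, gives $x_{n+1}$ with $\|x_{n+1}-x\|\le r'$. This proves (3.6), and the convergence follows.

(ii) Note that $s\ge E_0>1$. Let $a=\alpha/(5s)$ and $b=a/(2\kappa)$, so that $d_0\le a+\kappa b\le2a$. Suppose that $x_0,\ldots,x_n$ have been constructed in accordance with (3.7). Then

$$R_k:=(1+\varepsilon_k)E_kd_k\le2s_kd_0\le4as_k\quad\text{for } k\le n.$$

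Hence $\|x_n-\bar x\|\le a+4as\le\alpha$ and $R_n\le\alpha$.

If $d_n=0$, the closedness of $W\cap\operatorname{gph}T$ gives $y\in T(x_n)$, and we take $x_{n+1}=x_n$. Otherwise choose $x^*\in T^{-1}(y)$ with $E_n\|x_n-x^*\|<R_n$. Then $\|x^*-\bar x\|\le2\alpha\le\rho/2$, and Lemma 3.1 with $R=R_n$ gives $x_{n+1}$ satisfying (3.7).

The steps are bounded by the summable sequence $2s_nd_0$, so $x_n$ converges to some $x\in\mathbb B_\alpha(\bar x)$. Since $d_n\le R_n\to0$, we have $d(x,T^{-1}(y))=0$, and closedness gives $y\in T(x)$. $\square$

We now come to the two main theorems.

**Theorem 3.3.** *Assume (A), and let $X$ and $Y$ be Hilbert spaces or, more generally, a pair with the extension property. Let $g_n$ be of type $(\lambda_n,\mu_n)$ on $O$, where*

$$\lambda_n<1/\kappa\ \text{ for every } n,\qquad\mu:=\sup_n\mu_n<1/(2\kappa).$$

*Let $\kappa\mu/(1-\kappa\mu)<\theta<1$ and $\alpha>0$. Then there exist $a,b>0$ such that, for every $x_0\in\mathbb B_a(\bar x)$ and $y\in\mathbb B_b(0)$, some sequence in $\mathbb B_\alpha(\bar x)$ starting from $x_0$ satisfies (1.2) and converges Q-linearly, with factor $\theta$, to a solution of (1.1). The limit can be prescribed arbitrarily in the nonempty set $T^{-1}(y)\cap\mathbb B_a(\bar x)$. If $\mu_n\to0$, the convergence is superlinear.*

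*Proof.* We may assume that $\alpha\le\rho/4$. With the choice (3.2),

$$E_n-1=\frac{\kappa\mu_n}{1-\kappa\mu_n}\le\frac{\kappa\mu}{1-\kappa\mu}<\theta.$$

Apply Proposition 3.2(i) with $\varepsilon_n$ so small that $(1+\varepsilon_n)(E_n-1)\le\theta$. If $\mu_n\to0$, the factors in (3.6) tend to $0$. $\square$

**Theorem 3.4.** *Assume (A), with $X$ and $Y$ arbitrary Banach spaces. Let $g_n$ be of type $(\lambda,\mu_n)$ on $O$, where $\mu_n\le\mu\le\lambda$ and*

$$\kappa\lambda+(\kappa\mu)^{\lambda/\mu}<1.$$

*Put $E=(1-\kappa\lambda)^{-\mu/\lambda}$ and $q=\kappa\mu E$, so that $q<1$. Let $q<\theta<1$ and $\alpha>0$. Then there exist $a,b>0$ such that, for every $x_0\in\mathbb B_a(\bar x)$ and $y\in\mathbb B_b(0)$, some sequence in $\mathbb B_\alpha(\bar x)$ starting from $x_0$ satisfies (1.2) and converges to a solution $x$ of (1.1), with*

$$d(x_{n+1},T^{-1}(y))\le\theta\, d(x_n,T^{-1}(y)),\qquad\|x_n-x\|\le\frac{2E}{1-\theta}\,d(x_n,T^{-1}(y)) \tag{3.8}$$

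*for all $n$. The convergence is therefore R-linear. It is superlinear if $\mu_n\to0$.*

*If $\kappa\lambda+2^{-\lambda/\mu}<1$, then (1.4) holds automatically, and the conclusions of Theorem 3.3 hold for every $\theta\in(E-1,1)$.*

*Proof.* Again let $\alpha\le\rho/4$. Condition (1.4) says that $\kappa\lambda<1$ and $\kappa\mu<(1-\kappa\lambda)^{\mu/\lambda}$, so $q<1$. With the choice (3.1) and $\lambda_n=\lambda$, we have $E_n\le E$ and $q_n\le\kappa\mu_nE\le q$. Hence $\sum_ns_n\le E/(1-q)$.

Apply Proposition 3.2(ii) with $(1+\varepsilon_n)q\le\theta$. This gives the first inequality in (3.8). The second follows from

$$\|x_n-x\|\le\sum_{j\ge n}2Ed_j\le\frac{2E}{1-\theta}\,d_n .$$

Since $d_n\le\|x_n-x\|$, we also have

$$\|x_{n+1}-x\|\le\frac{2E}{1-\theta}\,d_{n+1}\le\frac{4\kappa E^2}{1-\theta}\,\mu_n\|x_n-x\|,$$

which gives superlinear convergence when $\mu_n\to0$.

Finally, $\kappa\lambda+2^{-\lambda/\mu}<1$ means that $\kappa\lambda<1$ and $E<2$. From $E\ge(1-\kappa\mu)^{-1}$ we get $q\le E-1<1$, so (1.4) holds. Moreover $E_n-1\le E-1$, and $E_n\to1$ if $\mu_n\to0$. Proposition 3.2(i) now applies as in the preceding proof. $\square$

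Since $2^{-\lambda/\mu}\le1/2$, the last assertion applies whenever $\kappa\lambda<1/2$. In particular, it contains [3, Theorem 3.2].

**Remark 1.** The gap between $\lambda$ and $\mu$ cannot in general be removed by shrinking $O$. On the Euclidean plane, identified with $\mathbb C$, let $g(u)=cu^2/|u|$ with $g(0)=0$ and $c>0$. Its derivative has singular values $c$ and $2c$ at every $u\ne0$. Thus $g$ is of type $(2c,c)$, and neither constant improves near the origin. With $g_n=g$, Theorem 3.3 applies for $\kappa c<1/2$, whereas the bounds of [1] and [3] require $\kappa c<1/4$ and $\kappa c<1/8$, respectively.

## 4 Sharpness of the convergence conditions

Throughout this section $\bar x=0$, $y=0$ and $O=X$. Dividing $T$ and all the $g_n$ by the same positive number does not change (1.2), so the constructions may be carried out with $\kappa=1$.

We begin with the two constants in Theorem 3.3.

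**Example 4.1.** Let $X=Y=\mathbb R$, $T(x)=-x/\kappa$ and $g_n(u)=\mu_nu$. Then $g_n$ is of type $(\lambda_n,\mu_n)$ for any $\lambda_n\ge\mu_n$, and (1.2) reads

$$(1-\kappa\mu_n)x_{n+1}=-\kappa\mu_nx_n.$$

If $\mu_n=\mu\ge1/(2\kappa)$, no sequence with $x_0\ne0$ converges to $0$. If $\kappa\mu_n<1$ for all $n$, then $|x_{n+1}|=(E_n-1)|x_n|$ with $E_n$ given by (3.2). So for pairs with the extension property, neither the product condition nor the factors $E_n-1$ in Proposition 3.2(i) can be improved in general.

**Example 4.2.** Let $X=Y=\ell_2$ and $T(x)=x$, so that $\kappa=1$. For any $\lambda>1$ and $0<\mu\le\lambda$ we construct a function $g_0$ of type $(\lambda,\mu)$ for which the first step of (1.2) has no solution, for starting points arbitrarily close to $0$.

Choose $\varepsilon\in(0,1]$ with $L:=\sqrt{1+\varepsilon^2}<\lambda$, and let $P$ be the metric projection onto $\mathbb B_1(0)$. We use Kakutani's mapping (see [9])

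$$K(u)=\big(\varepsilon(1-\|Pu\|),\,(Pu)_1,\,(Pu)_2,\ldots\big).$$

It is $L$-Lipschitz and takes values in $\mathbb B_1(0)$. A fixed point would have all its coordinates equal and so would be $0$. Since $K(0)\ne0$, there is no fixed point.

Choose $\eta>0$ with $L+4\eta\le\lambda$ and $2\eta\le\min\{\mu,1/5\}$. Fix a unit vector $e$, put $\tau_j=4^{-j}$, and define

$$\chi_j(u)=\min\Big\{1,\max\Big\{0,\,2-\frac{4\|u-\tau_je\|}{\tau_j}\Big\}\Big\},\qquad g_0(u)=-\sum_{j\ge0}\eta\tau_j\,\chi_j(u)\,K\Big(\frac{u-\tau_je}{\eta\tau_j}\Big).$$

The $j$th term is $(L+4\eta)$-Lipschitz and is supported in $\mathbb B_{\tau_j/2}(\tau_je)$, where its norm is at most $\eta\tau_j\le2\eta\|u\|$. These balls are pairwise disjoint. A segment joining two of them leaves the first before it enters the second, so the sum is also $(L+4\eta)$-Lipschitz. Thus $g_0$ is of type $(\lambda,\mu)$.

Let $x_0=-\tau_je$, and suppose that $x_1=x_0+w$ satisfies (1.2), that is, $w-\tau_je=-g_0(w)$. Then $\|w-\tau_je\|\le\|w\|/5$, whence $\|w-\tau_je\|\le\tau_j/4$ and $\chi_j(w)=1$. It follows that $(w-\tau_je)/(\eta\tau_j)$ is a fixed point of $K$, a contradiction.

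We turn to Banach spaces. Let $e_1,e_2,\ldots$ be the unit vectors of $\ell_1$, let $w(k)$ denote the $k$th coordinate of $w\in\ell_1$, and put $X_k=\operatorname{span}\{e_1,\ldots,e_k\}$ and $X_0=\{0\}$. The next lemma provides a function that is as large as possible at a given point but small on the subspaces $X_k$. We use the convention $0^0=1$.

**Lemma 4.3.** *Let $0<\mu\le\lambda$ and $p=\lambda/\mu$. Let $w\in\ell_1\setminus\{0\}$, and put*

$$R=\|w\|,\qquad R_k=\sum_{i\le k}|w(i)|,\qquad\theta_k=(R_k/R)^{p-1}\quad\text{for } k\ge0.$$

*Then there are real-valued functions $f,f_0,f_1,\ldots$ of type $(\lambda,\mu)$ on $\ell_1$ such that $f(w)=\mu R$ and $f=\theta_kf_k$ on $X_k$ for every $k$.*

*Proof.* Let $w^j=\sum_{i\le j}w(i)e_i$ and

$$c_j(u)=\max\{0,\ \mu R_j-\lambda\|u-w^j\|\}.$$

Each $c_j$ is $\lambda$-Lipschitz, and $0\le c_j(u)\le\mu\|u\|$ because $\mu\le\lambda$ and $R_j=\|w^j\|$. The numbers $\theta_j$ are nondecreasing and tend to $1$. Hence $f=\sup_j\theta_jc_j$ is of type $(\lambda,\mu)$. Since $\theta_jc_j(w)\to\mu R$, we have $f(w)=\mu R$.

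Let $u\in X_k$ and $j>k$. Then $\|u-w^j\|=\|u-w^k\|+R_j-R_k$. By the convexity of $t\mapsto t^p$,

$$\begin{aligned}R_j^{p-1}\big(\mu R_j-\lambda\|u-w^j\|\big)&=\mu\big(R_j^p+pR_j^{p-1}(R_k-R_j)\big)-\lambda R_j^{p-1}\|u-w^k\|\\&\le\mu R_k^p-\lambda R_k^{p-1}\|u-w^k\|.\end{aligned}$$

Dividing by $R^{p-1}$ and taking positive parts gives $\theta_jc_j(u)\le\theta_kc_k(u)$. Therefore $f=\max_{j\le k}\theta_jc_j$ on $X_k$. We take $f_k=\max_{j\le k}(\theta_j/\theta_k)c_j$ if $\theta_k>0$, and $f_k=0$ otherwise. $\square$

We now show that the constants $E_n$ and $q_n$ given by (3.1) and (3.5) are optimal at all steps simultaneously. The construction uses a variant of the Lipschitz-free space [8] and the Banach–Mazur representation of a separable space as a quotient of $\ell_1$. It was suggested by pursuit problems of lion-and-man type [12]: each column of the operator is built from earlier coordinates only, so it cannot anticipate how $g_n$ changes in later ones.

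**Theorem 4.4.** *Let $\kappa>0$ and $0<\mu_n\le\lambda_n$ for $n\ge0$. There exist a separable Banach space $Y$, a bounded linear surjection $T:\ell_1\to Y$ satisfying*

$$d(x,T^{-1}(v))=\kappa\|v-Tx\|\quad\text{for all } x\in\ell_1,\ v\in Y, \tag{4.1}$$

*and functions $g_n:\ell_1\to Y$ of type $(\lambda_n,\mu_n)$ on $\ell_1$, with the following property. Let $x_0=\tau e_1$ with $\tau>0$, let $x_1,\ldots,x_{n+1}$ be any points satisfying (1.2) with $y=0$, and put $d_k=d(x_k,T^{-1}(0))$. Then $d_0=\tau$, $\kappa\lambda_n<1$, and*

$$\|x_{n+1}-x_n\|\ge(1-\kappa\lambda_n)^{-\mu_n/\lambda_n}d_n,\qquad d_{n+1}\ge\kappa\mu_n(1-\kappa\lambda_n)^{-\mu_n/\lambda_n}d_n. \tag{4.2}$$

*Proof.* We may assume that $\kappa=1$.

*The space and the functions.* Let $\mathcal F_n$ be the set of all real-valued functions of type $(\lambda_n,\mu_n)$ on $\ell_1$, and define

$$g_n(u)=(f(u))_{f\in\mathcal F_n}\in\ell_\infty(\mathcal F_n).$$

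Then $g_n$ is of type $(\lambda_n,\mu_n)$. Since $\mu_n\|\cdot\|$ belongs to $\mathcal F_n$,

$$\|g_n(u)\|=\mu_n\|u\|\quad\text{for all } u\in\ell_1. \tag{4.3}$$

Let $Y_n$ be the closed linear span of $g_n(\ell_1)$, and let $V_{n,k}$ be the linear span of $g_n(X_k)$. Because $g_n$ is continuous, $Y_n$ is separable and the increasing union $\bigcup_kV_{n,k}$ is dense in it. Put $Y_{-1}=\mathbb R$, and let $Y$ be the $\ell_1$-sum of $Y_{-1},Y_0,Y_1,\ldots$ We regard each $Y_n$ as a subspace of $Y$.

*The operator.* Partition the positive integers into $I_{-1}=\{1\}$ and infinite sets $I_0,I_1,\ldots$ Put $a_1=1\in Y_{-1}$. For $n\ge0$ choose vectors $a_k$, $k\in I_n$, such that

$$a_k\in V_{n,k-1},\qquad\|a_k\|\le1,\qquad\{a_k\mid k\in I_n\}\text{ is dense in the unit ball of } Y_n.$$

To do so, take a sequence in the unit ball of $\bigcup_kV_{n,k}$ that is dense in the unit ball of $Y_n$. Assign its terms to sufficiently large increasing indices in $I_n$, and put $a_k=0$ for the remaining $k\in I_n$. Define

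$$Tx=\sum_{k\ge1}x(k)a_k .$$

Clearly $\|T\|\le1$. Let $v\in Y_n$ with $n\ge 0$, and let $0<\varepsilon<1$. By density and successive approximation of the remainders, we can write $v=\sum_{i\ge0}\beta_ia_{k_i}$ with $k_i\in I_n$ and $0\le\beta_i\le\varepsilon^i\|v\|$. So $v$ has a preimage of norm at most $\|v\|/(1-\varepsilon)$. The same is obvious for $v\in Y_{-1}$, and summing over the components extends it to all $v\in Y$. This proves (4.1).

*The iterates.* We show by induction that $Tx_n\in Y_{n-1}$ and $d_n=\|Tx_n\|>0$, proving (4.2) along the way. For $n=0$ we have $Tx_0=\tau a_1\in Y_{-1}$ and $d_0=\tau$.

Assume the claim for $n$, and put $w=x_{n+1}-x_n$. The iteration reads $Tx_{n+1}=-g_n(w)$, so $Tw=-g_n(w)-Tx_n$. Comparing the components in $Y_{n-1}$ and in $Y_n$ gives

$$\sum_{k\in I_{n-1}}|w(k)|\ge d_n,\qquad g_n(w)=-\sum_{k\in I_n}w(k)a_k. \tag{4.4}$$

In particular, $R:=\|w\|\ge d_n>0$.

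Apply Lemma 4.3 to $w$ with $(\lambda,\mu)=(\lambda_n,\mu_n)$. For $k\in I_n$, the vector $a_k\in\ell_\infty(\mathcal F_n)$ is a linear combination of vectors $g_n(u)$ with $u\in X_{k-1}$. Its coordinates at $f$ and at $f_{k-1}$ therefore satisfy

$$|a_k(f)|=\theta_{k-1}|a_k(f_{k-1})|\le\theta_{k-1}.$$

Evaluating the equality in (4.4) at the coordinate $f$, we obtain

$$\mu_nR\le\sum_{k\in I_n}(R_k-R_{k-1})\theta_{k-1}\le\sum_{k\in I_n}\int_{R_{k-1}}^{R_k}(t/R)^{p-1}dt.$$

The intervals $[R_{k-1},R_k]$, $k\in I_n$, lie in $[0,R]$ and do not overlap. By the inequality in (4.4), their total length is at most $R-d_n$. Since the integrand is nonnegative and nondecreasing,

$$\mu_nR\le\int_{d_n}^R(t/R)^{p-1}dt=\frac Rp\Big(1-(d_n/R)^p\Big).$$

As $p\mu_n=\lambda_n$, this says that $(d_n/R)^p\le1-\lambda_n$. Hence $\lambda_n<1$, and the first inequality in (4.2) holds. Finally, $Tx_{n+1}=-g_n(w)\in Y_n$, and (4.1) and (4.3) give $d_{n+1}=\mu_nR>0$. This proves the second inequality and completes the induction. $\square$

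**Corollary 4.5.** *For $\kappa>0$ and $0<\mu\le\lambda$, the following are equivalent.*

*(a) $\kappa\lambda+(\kappa\mu)^{\lambda/\mu}<1$.*

*(b) For all Banach spaces $X,Y$, all $T,\bar x,O$ satisfying (A), and all $g_n$ of type $(\lambda,\mu)$ on $O$, every $(x_0,y)$ sufficiently close to $(\bar x,0)$ admits a sequence that satisfies (1.2) and converges to a solution of (1.1).*

*(c) Statement (b) holds with $y$ restricted to be $0$.*

*Proof.* Theorem 3.4 shows that (a) implies (b), and (b) clearly implies (c). Suppose that (a) fails, and apply Theorem 4.4 with $\lambda_n=\lambda$ and $\mu_n=\mu$. If $\kappa\lambda\ge1$, no first step exists from $x_0=\tau e_1$. If $\kappa\lambda<1$, then $\kappa\mu(1-\kappa\lambda)^{-\mu/\lambda}\ge1$, so (4.2) gives $d_n\ge\tau$ along every sequence starting from $\tau e_1$. Since $\tau>0$ is arbitrary, (c) fails. $\square$

**Remark 2.** Theorem 4.4 also shows that the number $q$ in Theorem 3.4 cannot be lowered. For variable parameters it gives $\|x_{n+1}-x_n\|\ge\tau s_n$ along every sequence starting from $\tau e_1$, where $s_n$ is computed from (3.1). Together with Proposition 3.2(ii), this yields an exact criterion. The conditions $\kappa\lambda_n<1$ for all $n$ and $\sum_ns_n<\infty$ hold if and only if, for all Banach space data satisfying (A) with $g_n$ of type $(\lambda_n,\mu_n)$, every $(x_0,y)$ near $(\bar x,0)$ admits a sequence of finite length that satisfies (1.2) and converges to a solution.

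**Remark 3.** Example 4.2 and Theorem 4.4 use infinite-dimensional spaces. We do not claim that (1.4) is necessary for any particular pair $(X,Y)$, and Theorem 3.3 shows that for Hilbert spaces it is not. The borderline case $\kappa\lambda=1$ in Hilbert spaces is not treated here.
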